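\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\batch}{\mathcal{B}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Isotropic Perturbation Delays Overfitting:\\ Tight Generalization Horizons for Zeroth-Order SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) fine-tuning runs for hundreds of epochs at a constant step size, a regime in which stability bounds for nonconvex losses are vacuous. We prove that the noise of the random-direction estimator itself prevents overfitting. For smooth nonconvex losses, $n$ examples, batch size $B$, and the step size used in convergence analysis, the generalization error of Gaussian ZO-SGD vanishes whenever the number of steps satisfies $BT\ll n^2$, up to logarithms. Nearly $n$ epochs are therefore safe. The dimension enters only through a logarithm, the horizon is tight, and first-order SGD with the same step size can overfit within $O(\log^2 n)$ epochs. The result holds for the directional-derivative estimator with no injected noise, rounding, or lower bound on the gradient variance. It extends to finite differences under small evaluation noise. We also show that subspace perturbations with the same expected alignment can generalize very differently. Uniformly random low-rank projections keep the horizon $n^2$ at every rank. For general perturbations of rank $s\le n^2$ with inverse-polynomial evaluation noise, the horizon is $n^2/\sqrt{s}$, and block perturbation attains it. Without evaluation noise, $O(\log n)$ blocks suffice to memorize a constant fraction of the data in polylogarithmically many epochs.
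\end{abstract}

\section{Introduction}

Zeroth-order stochastic gradient descent (ZO-SGD) learns one scalar per step: the slope of a minibatch loss in a random direction~\cite{ghadimi}. It needs only forward passes, which makes it attractive for fine-tuning large language models~\cite{malladi}. It also needs many steps. The experiments of Park et al.~\cite{park} take $20{,}000$ steps at a constant learning rate, with batches of $16$ drawn from $1{,}000$ examples. Each example is used about $320$ times.

However, generalization theory does not reach this regime. The known bounds~\cite{nikolakakis,liu,park} follow the stability argument of Hardt et al.~\cite{hardt}, in which two runs on neighboring datasets separate exponentially in the total step length. For perturbations of stable rank $s$ and steps $\alpha_t\le C/t$, Park et al.\ obtain $O(T^{q/(1+q)}/n)$ with $q=CL\sqrt{s}$. To be informative for polynomially many epochs, such a bound needs $q=O(1)$, so the total step length can only be logarithmic. Park et al.\ also show that low-rank, sparse, and block perturbations have the same expected alignment with the Hessian, and they choose blocks for speed. This leaves open a basic question:
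\begin{center}
\emph{``How many times can ZO-SGD reuse its data, and does the answer depend on the subspace?''}
\end{center}

We determine the worst-case number of steps before overfitting, which we call the \emph{horizon}, up to logarithmic factors. Table~\ref{tab:main} collects the results.

\begin{itemize}
\item \textbf{Generalization for nearly $n$ epochs.} For Gaussian and random low-rank perturbations we prove a bound that is polynomial in the total step length (Theorem~\ref{thm:main}). It covers test functions other than the training loss, so it also limits membership inference from the final weights.
\item \textbf{Tightness and a separation from backpropagation.} The horizon $n^2/B$ is attained by a linear loss (Proposition~\ref{prop:tight}). On a smooth bounded loss, SGD has constant generalization error while ZO-SGD, with the same step size and number of steps, has vanishing error (Proposition~\ref{prop:sgd}).
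\item \textbf{The subspace matters.} We bound the error of every rank-$s$ scheme, including adaptive and stateful ones (Theorem~\ref{thm:rank}). Block perturbation matches the resulting horizon and can overfit far sooner than isotropic perturbation (Propositions~\ref{prop:block} and~\ref{prop:fewblocks}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Horizons up to logarithms, for $B=1$ and effective step size at most $1/(L\sqrt{rT})$. Below the horizon the error vanishes on every instance. At the horizon it is constant on some instance.}\label{tab:main}
\begin{tabular}{lc}
\toprule
Method & Horizon \\
\midrule
First-order SGD & $n$\\
ZO-SGD, Gaussian or uniformly random projection of any rank & $n^2$\\
ZO-SGD, blocks of size $s\le n^2$, inverse-polynomial evaluation noise & $n^2/\sqrt{s}$\\
ZO-SGD, $O(\log n)$ blocks, no evaluation noise & $n$\\
\bottomrule
\end{tabular}
\end{table}

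\section{Preliminaries}

\textbf{Notations.} The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_*$ for the operator and nuclear norms. The dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from $\mathcal{D}$. The minibatches $\batch_t$ are independent uniform $B$-subsets of $[n]$, with $B\le n/2$, and $\loss(\theta;\batch)$ is the average of $\loss(\theta;z_i)$ over $i\in\batch$.

\textbf{Subspace ZO-SGD.} From a fixed $\theta_0\in\R^d$, the algorithm computes
\begin{equation}\label{eq:alg}
\widehat g_t=\left(\frac{\loss(\theta_t+\mu M_tu_t;\batch_t)-\loss(\theta_t-\mu M_tu_t;\batch_t)}{2\mu}+\nu\xi_t\right)M_tu_t,
\qquad \theta_{t+1}=\theta_t-\alpha\widehat g_t,
\end{equation}
where $u_t\sim\mathcal{N}(0,I_d)$ and $\xi_t\sim\mathcal{N}(0,1)$ are independent. For $\mu=0$ the quotient means the directional derivative. The parameter $\nu\ge0$ models evaluation noise, and $\nu=0$ gives the estimator studied in~\cite{park}.

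A perturbation is \emph{isotropic of rank $s$} if the $M_t$ are orthogonal projections onto independent, uniformly random $s$-dimensional subspaces. The case $s=d$ is the Gaussian method of MeZO~\cite{malladi}. The \emph{effective step size} is $\bar\alpha=\alpha s/d$. In \emph{block perturbation}, the coordinates are split into blocks of size $s$, each $M_t$ projects onto one block, and every block is visited once per cycle in a data-independent order. This includes MeZO-BCD with cyclic random permutations~\cite{park}.

\textbf{Generalization Error.} For a test function $h(\theta;z)\in[0,1]$, let
\[
R(\theta)=\E_{z\sim\mathcal{D}}h(\theta;z),\qquad R_S(\theta)=\frac1n\sum_{i=1}^n h(\theta;z_i),\qquad
\gen=\E\,|R(\theta_T)-R_S(\theta_T)|.
\]
The function $h$ may be a bounded training loss, a classification error, or an attack that guesses whether $z$ was used in training. It does not have access to the random seeds.

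\section{Generalization under Isotropic Perturbation}

\subsection{Standard Assumptions}

We use the following conditions, for all $\theta$ and $z$.
\begin{itemize}
\item[\textbf{(C-1)}] $\loss(\cdot;z)$ is $C^2$, with $\|\nabla^2\loss(\theta;z)\|_{\mathrm{op}}\le L$ and $\|\nabla^2\loss(\theta;z)\|_*\le rL$ for some $1\le r\le d$.
\item[\textbf{(C-2)}] $\|\nabla\loss(\theta;z)\|\le G$, and $\nu\le G$.
\end{itemize}

\textbf{Remark on (C-1).} With $r=d$ this is ordinary smoothness. A smaller $r$ expresses low intrinsic dimension, measured as in~\cite{yue}. The eigenvectors of the Hessian may vary arbitrarily with $\theta$ and $z$. Unlike the one-sided conditions in~\cite{malladi,park}, (C-1) also counts negative eigenvalues.

\subsection{Generalization Error Bound}

\begin{theorem}[Generalization of Isotropic ZO-SGD]\label{thm:main}
Assume (C-1) and (C-2). Run~\eqref{eq:alg} with $\mu=0$, any $\alpha>0$, and an isotropic perturbation of any rank. Suppose that either
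\begin{itemize}
\item[(a)] $\nu>0$ and $h$ is measurable, in which case set $\Gamma=G/\nu$; or
\item[(b)] $\nu=0$ and $h$ is Lipschitz in $\theta$, in which case set $\Gamma=\alpha G\operatorname{Lip}(h)$.
\end{itemize}
Then, with $\ell=\log(2ndT)+\log\log(3+\Gamma)$,
\[
\gen\le C\ell^2\sqrt{\frac{1+L\sqrt r\,\bar\alpha T}{n}+\frac{BT}{n^2}}.
\]
\end{theorem}

The dependence on $\Gamma$ is doubly logarithmic. The noise in (a) may thus be exponentially small, and the Lipschitz constant in (b) exponentially large.

\begin{corollary}[Simultaneous Convergence and Generalization]\label{cor:main}
Let $h=\loss\in[0,1]$ satisfy (C-1). Take $M_t=I_d$, $\mu=\nu=0$, and $\alpha=1/(L\sqrt{rT})$. Then
\[
\frac1T\sum_{t<T}\E\|\nabla R_S(\theta_t)\|^2\le 5L\sqrt{\frac rT},
\qquad
\gen\le C\log^2(2ndT)\sqrt{\frac{\sqrt T}{n}+\frac{BT}{n^2}}.
\]
\end{corollary}

\textbf{Observation.} Up to logarithms, both errors vanish when $r\ll T\ll n^2/B$. The convergence bound needs $T\gg r$, so an analysis confined to one epoch would need $r\ll n/B$. Corollary~\ref{cor:main} allows $r\ll n^2/B$.

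\textbf{Novelty.} With minibatch gradient $g$, a noiseless Gaussian step has the law of
\[
-\alpha\zeta^2g+\alpha|\zeta|\,\|g\|\,u^\perp,
\]
where $\zeta\sim\mathcal{N}(0,1)$ and $u^\perp$ is standard Gaussian on $g^\perp$. This resembles Langevin dynamics, but the noise level depends on the current examples and can vanish. In high dimension, one increment can reveal both $\zeta^2\|g\|$ and $\zeta^2\|g\|^2$ accurately, and so identify the example. A step-by-step information bound of the kind used for Langevin dynamics~\cite{mou,pensia,negrea} therefore fails.

Our proof reveals the iterate only at the ends of long segments. Within a segment, the accumulated noise is a Brownian motion read on a data-dependent clock. We stop when the clock crosses a random level. The remaining error is absorbed into the Brownian path over intervals that shrink geometrically toward that level, and the crossing step supplies an exact density. Each segment then costs only $O(\ell^2)$ in relative entropy, however uneven the gradient norms are.

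\subsection{Tightness and Comparison with First-Order SGD}

Here and in Section~\ref{sec:blocks}, lower bounds are stated for all sufficiently large $n$.

\begin{proposition}[Matching Lower Bound]\label{prop:tight}
Let $d\ge n^4$, $T\ge n/B$, and $\mu=\nu=0$. For every $\alpha$ and every isotropic perturbation, there are a linear loss and a test function with $\Gamma\le dn$ such that $\gen\ge c\min\{1,\sqrt{BT}/n\}$.
\end{proposition}

The horizon in Corollary~\ref{cor:main} is therefore tight. When $L\sqrt r\,\bar\alpha\le B/n$ and $T\ge n/B$, the rate in Theorem~\ref{thm:main} is itself tight up to logarithms.

\begin{proposition}[SGD Overfits at the Same Step Size]\label{prop:sgd}
There is a loss $h=\loss\in[0,1]$ satisfying (C-1) with $L=O(1)$ and $r=d=O(n)$ on which first-order SGD, with $B=1$, $T=O(n\log^2n)$, and $\alpha=1/(L\sqrt{rT})$, has $\gen\ge c$.
\end{proposition}

On this instance, Corollary~\ref{cor:main} gives $\gen\lesssim n^{-1/4}\log^{5/2}n$ for ZO-SGD.

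\section{Revisiting Block Perturbation}\label{sec:blocks}

\subsection{A Bound for Every Subspace Scheme}

Without isotropy, the rank still limits what one estimate can reveal.

\begin{theorem}[Generalization at Rank $s$]\label{thm:rank}
Assume (C-2), $\mu=0$, and $\nu>0$. Let $\theta_t$ and $M_t$ be arbitrary functions of $(M_l,\widehat g_l)_{l<t}$ and independent randomness, with $\|M_t\|_{\mathrm{op}}\le1$ and $\operatorname{rank}(M_t)\le s$. For every measurable $h$,
\[
\gen\le C\sqrt{\frac1n+\frac{\sqrt s\,BT}{n^2}\log\frac{2nsTG}{\nu}}.
\]
\end{theorem}

\textbf{Remark.} No smoothness is needed. The theorem covers arbitrary step sizes, Adam, and block selection based on past estimates. Its proof adapts Blanc's analysis of subsampling queries~\cite{blanc} to continuous answers.

\subsection{Why Blocks Differ}

An isotropic step adds noise to every coordinate and so conceals earlier steps. A block step leaves the other blocks untouched. The next two results show that this can shorten the horizon even when the curvature is negligible.

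\begin{proposition}[Blocks Attain the Rank-$s$ Horizon]\label{prop:block}
Let $10^4\le s\le n^2$, $B=1$, $\mu=0$, and $0\le\nu\le c/n$. There are a linear loss on $O(n^2/\sqrt s)$ blocks, with $G=O(n)$, and a test function for which block perturbation has $\gen\ge1/5$ after one cycle.
\end{proposition}

\begin{proposition}[Logarithmically Many Blocks Suffice]\label{prop:fewblocks}
Let $n$ be a power of two, $B=\alpha=1$, and $\mu=\nu=0$. There are a loss on $O(\log n)$ blocks of size $O(n\log n)$, with $L=n^{-2}$, $r=1$, $G=2$, and a test function with $\log\operatorname{Lip}(h)\le n^{O(1)}$, for which block perturbation has $\gen\ge1/6$ after $T=O(n\log^3n)$ steps.
\end{proposition}

\textbf{Observation.} On the instance of Proposition~\ref{prop:fewblocks}, a random low-rank projection of the same rank has error $n^{-1/2}\log^{O(1)}n$ by Theorem~\ref{thm:main}. The two schemes have the same expected alignment in the sense of~\cite{park}. Hence rank and expected alignment do not determine generalization.

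\section{Discussion}

\subsection{Positive Smoothing Parameter}

\begin{proposition}[Finite Differences]\label{prop:mu}
Under (C-1), Theorems~\ref{thm:main}(a) and~\ref{thm:rank} hold for every $\mu>0$ after adding $\mu Ls\sqrt T/\nu$ to their bounds.
\end{proposition}

In particular, both rates are unchanged when $\mu\le\nu/(Ls\sqrt{nT})$.

\subsection{Limitations}

We do not treat $\mu>0$ without evaluation noise, or minibatches formed by reshuffling. Theorem~\ref{thm:main} assumes a constant step size, and we do not know whether its curvature term is sharp. The lower bounds for ZO-SGD use purpose-built test functions. They establish worst-case memorization and do not show that MeZO-BCD overfits on language tasks. Finally, all guarantees are averages over the dataset. They do not give differential privacy, which is known to fail~\cite{gupta}.

\section{Conclusion}

The noise that slows ZO-SGD also lets it reuse data. At the usual step size, isotropic perturbation extends the worst-case horizon from about one epoch to about $n$ epochs on smooth nonconvex losses. Confining the noise to blocks can remove this protection, so the choice of subspace has a statistical cost as well as a computational one.

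\appendix
\section*{Supplementary Materials}

\section{Related Works}

\paragraph{Generalization of zeroth-order methods.}
Nikolakakis et al.~\cite{nikolakakis} gave the first stability bounds for ZO methods. Liu et al.~\cite{liu} treated other estimators, and Park et al.~\cite{park} replaced the dimension by the stable rank. The comparison of perturbation families in~\cite{park} is the starting point of this work. Tang et al.~\cite{tang} observed empirical resistance of noiseless ZO-SGD to membership inference. Gupta et al.~\cite{gupta} ruled out a general worst-case privacy guarantee, and Wang and Tang~\cite{wang} study privacy from ZO randomness in distributed optimization. Theorem~\ref{thm:main} gives an average-case guarantee for the final iterate.

\paragraph{Information-theoretic bounds.}
Bounds polynomial in the total step length are known for Langevin dynamics, whose injected noise is independent of the data~\cite{mou,pensia,negrea}. Bounds for SGD based on virtual noise~\cite{neu,peng} contain additional sensitivity terms. The closest result is due to Blanc~\cite{blanc}: $T$ adaptive queries, each reading $B$ random examples and returning one of $A$ symbols, reveal $O(ABT/n)$ information. This already gives the horizon $n^2/B$ if the ZO scalar is rounded to a constant number of bits. It does not apply to~\eqref{eq:alg}, and Proposition~\ref{prop:block} shows that unrounded estimates can leak much more.

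\paragraph{Origins of the techniques.}
Lemma~\ref{lem:pool} is a variant of data-dependent priors~\cite{negrea} and leave-many-out stability~\cite{blanc}. Absorbing a displacement into later Gaussian noise is an idea from~\cite{atw,fmtt}, and Brownian embeddings yield entropy bounds in~\cite{emz}. The exponentially large codebook in Proposition~\ref{prop:sgd} follows~\cite{feldman}. The main new ingredient is Lemma~\ref{lem:segment}.

\section{Proofs of the Upper Bounds}

\subsection{Auxiliary Lemmas}

Let $k=\lfloor n/(2B)\rfloor\ge n/(4B)$. A \emph{pool} $\pool$ consists of $k$ independent minibatches whose indices are independent of $S$ and of the run. It includes the examples in these minibatches and possibly further independent randomness.

\begin{lemma}[Prediction from a Pool]\label{lem:pool}
Let $\mathcal{Y}$ be a random transcript from which one can compute a point $\widehat\theta$ with $\Prob(\widehat\theta\ne\theta_T)\le\delta$. Let $Q_\pool$ be a law on transcripts determined by the pool, and put $\mathcal{K}=\E\,\KL(\mathrm{Law}(\mathcal{Y}\mid S,\pool)\,\|\,Q_\pool)$. Then
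\[
\gen\le\sqrt{2(\mathcal{K}+\log3)/n}+\delta.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{J}$ be the set of indices outside the pool, so that $|\mathcal{J}|\ge n/2$. Put
\[
X(\theta)=R(\theta)-|\mathcal{J}|^{-1}\sum_{i\in\mathcal{J}}h(\theta;z_i).
\]
By symmetry, $\E[X(\theta_T)\mid S,\theta_T]=R(\theta_T)-R_S(\theta_T)$. Hence $\gen\le\E|X(\widehat\theta)|+\delta$.

If $\mathcal{Y}$ were drawn from $Q_\pool$, it would be independent of $(z_i)_{i\in\mathcal{J}}$ given the pool. Hoeffding's inequality would give $\Prob(|X(\widehat\theta)|>x)\le2e^{-nx^2}$, and so $\E e^{nX(\widehat\theta)^2/2}\le3$. By the Donsker--Varadhan inequality, the true law satisfies $\frac n2\E X(\widehat\theta)^2\le\mathcal{K}+\log3$.
\end{proof}

We call $Q_\pool$ the \emph{prior} and $\mathcal{K}$ the \emph{cost}. By the chain rule, costs add over the entries of a transcript. By convexity, the cost of an entry may be bounded after conditioning on any $\sigma$-field that contains $S$, $\pool$, and the earlier entries.

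\begin{lemma}[Gradients along a Brownian Path]\label{lem:heat}
Let $f$ satisfy the bounds in (C-1) and (C-2), and let $W$ be a standard Brownian motion. For all $x$ and $w>0$,
\[
\E\sup_{v\le w}\|\nabla f(x+W(v))-\nabla f(x)\|^2\le25rL^2w.
\]
\end{lemma}

\begin{proof}
Let $f_v=\E f(\cdot+W(v))$. Since $|\Delta f|\le rL$, we have $|f_v-f|\le rLv/2$. The function $f_v-f$ is $2L$-smooth, so a central difference of width $\rho$ bounds its gradient by $rLv/(2\rho)+L\rho$. Optimizing over $\rho$ gives $\|\nabla f_v-\nabla f\|\le L\sqrt{2rv}$.

The process $m_v=\nabla f_{w-v}(x+W(v))$ is a martingale. Since $\|\nabla^2f\|_F^2\le rL^2$, the Gaussian Poincar\'e inequality gives $\E\|m_w-m_0\|^2\le rL^2w$. By Doob's inequality, the supremum of the gradient difference has $L^2$ norm at most $(2+2\sqrt2)L\sqrt{rw}$.
\end{proof}

\subsection{Reduction to a Gaussian Chain}\label{app:reduce}

Consider case (a) of Theorem~\ref{thm:main}. We may assume that $n$ is large. By rotation invariance, $M_tu_t$ has the law of $\sqrt{\beta_t}\,u_t$, where $\beta_t\sim\mathrm{Beta}(s/2,(d-s)/2)$ is independent of $u_t$, and $\beta_t=1$ if $s=d$. By standard tail bounds for random projections, clipping every $\beta_t$ to $[(2ndT)^{-C},\,C\ell s/d]$ changes the run with probability at most $1/n$. We analyze the clipped run.

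Put $\omega=(\batch,\beta)$ and append one dummy coordinate to $\theta$. The run becomes the first $d$ coordinates of
\begin{equation}\label{eq:chain}
x_{t+1}=x_t-\ip{a(x_t;\omega_t)}{\tilde u_t}\tilde u_t,
\qquad a(x;\omega)=\alpha\big(\beta\nabla\loss(\theta;\batch),\sqrt\beta\,\nu\big),
\end{equation}
where $\tilde u_t=(u_t,\xi_t)$ is standard Gaussian in dimension $D=d+1$. Given $S$, the pool consists of $k$ independent copies of $\omega$. Set $\eta=C\ell\bar\alpha L\sqrt r$. By Lemma~\ref{lem:heat}, for every $\omega$,
\begin{equation}\label{eq:reg}
\|a(x;\omega)-a(x';\omega)\|\le\eta\|x-x'\|,
\qquad
\E\sup_{v\le w}\|a(x+W(v);\omega)-a(x;\omega)\|^2\le\eta^2w.
\end{equation}
These properties are preserved when $x$ and $a$ are divided by the same constant. After division by $2\alpha G$, we have $a_-\le\|a\|\le1$ for a constant $a_->0$ with $\log(2+\log(1/a_-))\lesssim\ell$.

\subsection{The Cost of One Segment}

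Let $H_*=\max\{1,\lfloor\min(k,c_0/\eta)\rfloor\}$, where $c_0\le1/2$ is a small absolute constant.

\begin{lemma}[Segment Lemma]\label{lem:segment}
Fix $S$, a starting point $x_0$, and an integer $1\le H\le\min(H_*,T)$. There are a randomized stopping time $1\le N\le H$ for~\eqref{eq:chain} and a failure event determined by time $N$, neither depending on the pool, such that
\[
\Prob(\mathrm{failure})\lesssim e^{-\ell},\qquad \E N\gtrsim H/\ell.
\]
There is also a transcript that reports either failure or $(N,x_N)$, and whose cost is $O(\ell^2)$ against a prior determined by $(x_0,H,\pool)$. The cost is averaged over the pool.
\end{lemma}

\begin{proof}
Put $m=H/(16\ell)$. Steps 1--5 treat $m\ge2$, in which case $H\le k$ and $\eta H\le c_0$.

\textbf{Step 1: Scale and clock.}
Let $\Lambda$ be the largest integer power of two with
\[
\E_\omega\min(\|a(x_0;\omega)\|^2/\Lambda,1)\ge1/m.
\]
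Doubling $\Lambda$ at most halves this expectation, so the expectation is at most $2/m$. Also $a_-^2/2\le\Lambda\le m$. Record $\Lambda$. A uniform prior on its possible values costs $O(\ell)$. Divide $x$ and $a$ by $\sqrt\Lambda$, and write $V(x)=\E_\omega\min(\|a(x;\omega)\|^2,1)$.

Take independent $\omega_t$, standard normals $\zeta_t$, and a Brownian motion $W$ in $\R^D$. Define
\[
a_t=a(x_t;\omega_t),\quad e_t=a_t/\|a_t\|,\quad P_t=e_te_t^\top,\quad
\delta_t=\zeta_t^2\|a_t\|^2,\quad \tau_t=\sum_{l<t}\delta_l.
\]
Splitting $\tilde u_t$ along $e_t$ and its orthogonal complement realizes the chain as
\begin{equation}\label{eq:embed}
x_{t+1}=x_t-\zeta_t^2a_t+(I-P_t)\Delta W_t,\qquad \Delta W_t=W(\tau_{t+1})-W(\tau_t).
\end{equation}
Draw an independent level $\lambda$ uniformly from $[1/2,1]$ and record it at no cost. Set
\[
K=\max\{t:\tau_t\le\lambda\},\qquad N=\min(K+1,H).
\]
For the analysis we continue~\eqref{eq:embed} beyond $N$, so the whole path is independent of $\lambda$. Let $\mathcal{F}_t$ be generated by $\lambda$, $\pool$, $(\omega_l,\zeta_l)_{l<t}$, and $W$ up to time $\tau_t$.

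\textbf{Step 2: Length of the segment.}
Let $\rho_t^2=\E_\omega\|a(x_t;\omega)-a(x_0;\omega)\|^2$. Let $\sigma$ be the first $t$ at which $t=H$, or $\tau_t>1$, or $\rho_t>1/(2\sqrt m)$. Since $|\sqrt{V(x_t)}-\sqrt{V(x_0)}|\le\rho_t$,
\begin{equation}\label{eq:V}
\frac1{4m}\le V(x_t)\le\frac4m\qquad\text{for }t<\sigma.
\end{equation}
We claim that
\begin{equation}\label{eq:cross}
\Prob(\tau_\sigma\le1)\lesssim e^{-\ell}.
\end{equation}

The variables $\zeta_l$ and $\zeta_l'=\ip{e_l}{\Delta W_l}/\sqrt{\delta_l}$ are independent standard normals. Outside an event of probability $e^{-\ell}$, Cauchy--Schwarz gives, for all $t\le H$ with $\tau_t\le1$,
\[
\|x_t-x_0-W(\tau_t)\|\le\sum_{l<t}(|\zeta_l|+|\zeta_l'|)\sqrt{\delta_l}\le C\sqrt H.
\]
By~\eqref{eq:reg}, the functional
\[
\sup_{v\le1}\big(\E_\omega\|a(x_0+W(v);\omega)-a(x_0;\omega)\|^2\big)^{1/2}
\]
has mean at most $\eta$ and is $\eta$-Lipschitz in $W$ for the supremum norm. By Gaussian concentration, it exceeds $\eta(1+\sqrt{2\ell})$ with probability at most $e^{-\ell}$. Outside these two events, every such $t$ has $\rho_t\le C\eta\sqrt H\le1/(2\sqrt m)$, provided $c_0$ is small.

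It remains to bound the probability that $\sigma=H$ and $\tau_H\le1$. Since $\E\min(\zeta^2,1)\ge1/2$, and by Jensen's inequality,
\[
V(x_t)/2\le\E[\min(\delta_t,1)\mid\mathcal{F}_t]\le V(x_t).
\]
Thus $\E[e^{-\delta_t}\mid\mathcal{F}_t]\le e^{-1/(16m)}$ for $t<\sigma$. The associated exponential supermartingale bounds the remaining probability by $e^{1-H/(16m)}=e^{1-\ell}$. This proves~\eqref{eq:cross}.

For $j=\lfloor m/32\rfloor$ we have $\E\min(\tau_{j\wedge\sigma},1)\le4j/m\le1/8$. So with probability at least $1/2$, both $\tau_{j\wedge\sigma}\le1/2$ and $\tau_\sigma>1$ hold. On this event $N\ge j+1>m/32$. Hence $\E N\gtrsim H/\ell$.

\textbf{Step 3: Predicting the drift.}
Define
\[
\psi(A)=\E[\zeta^2\ind\{\zeta^2A^2\le1\}],\qquad F(x;\omega)=\psi(\|a(x;\omega)\|)\,a(x;\omega).
\]
Then $\|F\|\le\min(\|a\|,1)$. Writing $\varphi$ for the standard normal density, we have $\psi\in[0,1]$ and $A\psi'(A)=-2A^{-3}\varphi(1/A)\in[-1,0]$. The map $a\mapsto\psi(\|a\|)a$ is therefore $1$-Lipschitz. Let $\bar F=\E_\omega F$, and let $\widehat F$ be the average of $F$ over the pool. By convexity, $\widehat F$ satisfies both bounds in~\eqref{eq:reg}.

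The prior can compute the path $p_0=x_0$, $p_{t+1}=p_t-\widehat F(p_t)$. For $t<\sigma$, set
\[
\varepsilon_t=\bar F(x_t)-(\zeta_t^2a_t+P_t\Delta W_t)\ind\{\delta_t\le1\},
\qquad b_t=\widehat F(p_t)-\bar F(x_t),
\]
and set both to zero for $t\ge\sigma$. With $y_t=\sum_{l<t}(\varepsilon_l+b_l)$, equation~\eqref{eq:embed} gives
\begin{equation}\label{eq:decomp}
x_t=p_t+W(\tau_t)+y_t\qquad\text{for }t<\sigma.
\end{equation}
The $\varepsilon_t$ are martingale differences. For $t<\sigma$,
\[
\E[\|\varepsilon_t\|^2\mid\mathcal{F}_t]\le\E[(\zeta_t^2+1)\min(\delta_t,1)\mid\mathcal{F}_t]\le4V(x_t)\le16/m.
\]
Also, by~\eqref{eq:decomp},
\[
\|b_t\|\le\sup_{v\le1}\|\widehat F(p_t+W(v))-\widehat F(p_t)\|+\eta\|y_t\|+\ind\{t<\sigma\}\|\widehat F(x_t)-\bar F(x_t)\|.
\]
The pool is independent of $(W,x_t,\sigma)$. So the first term has $L^2$ norm at most $\eta$ by~\eqref{eq:reg}, and the last has $L^2$ norm at most $2/\sqrt{mk}$ by~\eqref{eq:V}. Hence $b_*=\max_t(\E\|b_t\|^2)^{1/2}$, which is finite, satisfies
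\[
b_*\le\eta+\eta\big(4\sqrt{H/m}+Hb_*\big)+2/\sqrt{mk}.
\]
Since $\eta H\le1/2$ and $k\ge H$, we get $b_*\lesssim(mH)^{-1/2}$. Therefore
\begin{equation}\label{eq:energy}
\E\sum_{l<H}\big(\|\varepsilon_l\|^2+H\|b_l\|^2\big)\lesssim H/m\lesssim\ell.
\end{equation}

\textbf{Step 4: Absorbing the error into the noise.}
Let $J=\lceil3\ell\rceil$, $v_j=\lambda(1-2^{-j})$, and $t_j=\max\{t:\tau_t\le v_j\}$, with $t_{-1}=0$. Record
\[
Z_j=W(v_{j+1})-W(v_j)+y_{t_j}-y_{t_{j-1}},\qquad j=0,\dots,J.
\]
The prior for $Z_j$ is $\mathcal{N}(0,(v_{j+1}-v_j)I)$. Condition on $\lambda$, $\pool$, all $(\omega_l,\zeta_l)$, and $W$ up to time $v_j$. This determines $y_{t_j}-y_{t_{j-1}}$ and the earlier entries, and it leaves the next Brownian increment independent. Since $v_{j+1}-v_j\ge2^{-j-2}$, the cost of $Z_j$ is at most $2^{j+1}\E\|y_{t_j}-y_{t_{j-1}}\|^2$. This is zero for $j=0$.

For $j\ge1$, the difference $y_{t_j}-y_{t_{j-1}}$ is a sum over the interval $I=\{l:\tau_{l+1}\in(v_{j-1},v_j]\}$. Its shift $I'=\{l:\tau_l\in(v_{j-1},v_j]\}$ is predictable, so
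\[
\E\Big\|\sum_{l\in I'}\varepsilon_l\Big\|^2=\E\sum_{l\in I'}\|\varepsilon_l\|^2.
\]
The sums of $\varepsilon_l$ over $I$ and $I'$ differ by at most two terms. Applying Cauchy--Schwarz to the $b_l$, we obtain
\[
\E\|y_{t_j}-y_{t_{j-1}}\|^2\lesssim\E\sum_{l\in I\cup I'}\big(\|\varepsilon_l\|^2+H\|b_l\|^2\big).
\]
The summands do not depend on $\lambda$. A given time $\tau$ lies in $(v_{j-1},v_j]$ only if $0\le\lambda-\tau\le2^{1-j}$, which has probability at most $2^{2-j}$. By~\eqref{eq:energy}, the last display is $O(2^{-j}\ell)$. All the $Z_j$ together thus cost $O(\ell^2)$.

Declare \emph{success} if $K<\sigma$ and $\tau_K\le v_J$. Failure requires $\tau_\sigma\le1$, or $\tau_l\in(v_J,\lambda]$ for some $l<H$. Its probability is at most $Ce^{-\ell}+2H2^{-J}\lesssim e^{-\ell}$. Record failure or the value of $N$, at cost at most $\log(H+1)$.

\textbf{Step 5: The crossing step.}
On success, put $v_*=v_{J+1}$. By~\eqref{eq:decomp}, the prior knows the point
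\[
q=p_K+\sum_{j=0}^JZ_j=x_K+W(v_*)-W(\tau_K).
\]
The endpoint of the segment is
\[
x_N=q+Xe_K+(I-P_K)\big(W(\tau_{K+1})-W(v_*)\big),
\quad
X=-\zeta_K^2\|a_K\|-\ip{e_K}{W(v_*)-W(\tau_K)}.
\]
Let $o=\tau_{K+1}-v_*$ be the overshoot. It satisfies $2^{-J-2}\le o\le\delta_K$.

Condition on success with $K=t$, on $\mathcal{F}_t$ and $\omega_t$, and on $W$ up to time $v_*$. This determines all earlier entries. The only information about $\zeta_t$ is that $\zeta_t^2>(\lambda-\tau_t)/\|a_t\|^2$. The variable $X$ is an affine function of $\zeta_t^2$, so it determines $o$. The Mills ratio bound $\Prob(|\zeta|>x)\ge2\varphi(x)/(1+x)$ shows that the density of $X$, at its realized value, is at most $(1+|\zeta_t|)/\sqrt{\delta_t}$. Given $X$, the orthogonal component is $\mathcal{N}(0,o(I-P_t))$.

The prior draws $x_N$ from $\mathcal{N}(q,wI)$, where $\log w$ is standard Cauchy. For $w\in[o,o(1+1/D)]$, this Gaussian density is at least $e^{-1/2}$ times that of $\mathcal{N}(q,oI)$. The prior mass of this interval is at least $c/(D(1+|\log o|)^2)$. The orthogonal Gaussian factors cancel in the density ratio, and $o\le\delta_K$. Hence the logarithm of the true density divided by the prior density is at most
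\begin{equation}\label{eq:ratio}
C+\log D+2\log(1+|\log o|)+\log(1+|\zeta_K|)+\frac{X^2}{2o}.
\end{equation}
Since $2^{-J-2}\le o\le2\zeta_K^2/a_-^2$ and $K<H$, the first four terms have expectation $O(\ell)$ on success.

For the last term, $X^2\le\delta_KU_K$, where
\[
U_l=2\zeta_l^2+\frac2{\delta_l}\sup_{v\le\delta_l}\ip{e_l}{W(\tau_l+v)-W(\tau_l)}^2.
\]
These variables do not depend on $\lambda$. Fix the path and $l$, and average $\ind\{K=l\}\delta_l/o$ over $\lambda$. If $\delta_l\le2$, the inequality $o\ge\tau_{l+1}-\lambda+2^{-J-2}$ bounds this average by
\[
2\delta_l\int_0^2\frac{dv}{v+2^{-J-2}}\lesssim J\delta_l.
\]
If $\delta_l>2$, then $o\ge\delta_l/2$ and the average is at most $2$. Doob's inequality gives $\E[U_l\mid\mathcal{F}_l,\omega_l,\zeta_l]\le2\zeta_l^2+8$. By~\eqref{eq:V},
\[
\E\big[\ind_{\mathrm{success}}X^2/o\big]\lesssim J\,\E\sum_{l<\sigma}U_l\min(\delta_l,1)\lesssim JH/m\lesssim\ell^2.
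\]

\textbf{Step 6: Short segments.}
If $m<2$, take $N=1\ge H/(32\ell)$ and never declare failure. Record only $x_1$, using the prior of Step 5 with $q=x_0$. The bound~\eqref{eq:ratio} holds with $K=0$, $o=\delta_0$, and $X^2/o=\zeta_0^2$. Its expectation is $O(\ell)$, because $a_-\le\|a_0\|\le1$ and $\E|\log\zeta_0^2|<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Case (a).} Concatenate segments with fresh randomness, using $H=\min(H_*,T-t)$ for a segment that starts at time $t$. Stop the transcript at time $T$ or at the first failure, and let the chain continue in the latter case. By the strong Markov property, this constructs the run~\eqref{eq:chain}. The probability of any failure is $O(Te^{-\ell})=O(1/n)$.

Along every run,
\[
\sum_{\text{segments}}\frac NH\le\sum_{t<T}\frac1{\min(H_*,T-t)}\le\frac T{H_*}+1+\log T.
\]
Each term on the left has conditional mean at least $c/\ell$. The expected number of segments is therefore $O(\ell(T/H_*+\ell))$. Given $S$, the starting points, starting times, and failures are independent of the pool. So the averaged cost in Lemma~\ref{lem:segment} applies to each segment, and
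\[
\mathcal{K}\lesssim\ell^3\Big(\eta T+\frac Tk+\ell\Big)\lesssim\ell^4\Big(1+L\sqrt r\,\bar\alpha T+\frac{BT}n\Big).
\]
Lemma~\ref{lem:pool} completes this case.

\textbf{Case (b).} We may assume $\bar\alpha L\le n$, since otherwise the bound is trivial. Couple the run with a run $\theta_t'$ that has noise $\nu'>0$ and the same remaining randomness. Smoothness gives
\[
\E\|\theta_{t+1}-\theta_{t+1}'\|\le(1+\alpha Ls)\,\E\|\theta_t-\theta_t'\|+\alpha\nu'\sqrt d,
\]
and $\alpha Ls\le nd$. Choose $\nu'=G/\big(nT\sqrt d\,(1+\Gamma)(1+nd)^T\big)$. The two generalization errors then differ by at most $2/n$. Since $\log\log(3+G/\nu')\lesssim\ell$, case (a) gives the result.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
An $L$-smooth loss with values in $[0,1]$ satisfies (C-2) with $G^2=2L$. Thus $\Gamma\le2$, and the second bound follows from Theorem~\ref{thm:main}(b).

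For the first bound, split a step into $-\alpha\zeta^2g$ and Gaussian noise of variance $\alpha^2\zeta^2\|g\|^2$ on $g^\perp$. Apply smoothness to the first part. Apply It\^o's formula to the second, noting that the trace of the Hessian on $g^\perp$ is at most $rL$. This gives
\[
\E R_S(\theta_{t+1})\le\E R_S(\theta_t)-\alpha\E\|\nabla R_S(\theta_t)\|^2+\tfrac12(r+3)L\alpha^2G^2.
\]
The last term is at most $4/T$. Summing over $t$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
At a given step, choose $U\in\R^{d\times s}$ with orthonormal columns whose span contains the row space of $M_t$. Write $(U^\top u_t,\xi_t)=\varrho w$, where $\varrho^2\sim\chi^2_{s+1}$ and $w$ is an independent uniform unit vector. If $g$ is the minibatch gradient and $w'$ denotes the first $s$ coordinates of $w$, then
\[
\widehat g_t=\varrho^2\gamma\,M_tUw',\qquad \gamma=\ip{(U^\top M_t^\top g,\nu)}{w}.
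\]
We have $|\gamma|\le2G$. For $\gamma_0=\nu/(nT\sqrt{s+1})$, the probability that $|\gamma|<\gamma_0$ is at most $1/(nT)$. Modify the algorithm by setting $\gamma=0$ on this event. Its output changes with probability at most $1/n$.

The transcript of the modified run records the independent randomness of the scheme and, at each step, $w$ and $\varrho^2\gamma$. Only the last entry has a cost. Let $p_\gamma$ be its density given $\gamma$, with respect to Lebesgue measure plus an atom at zero. Let $p_*$ be the supremum of $p_\gamma$ over all admissible $\gamma$. The density of $\log\varrho^2$ is unimodal, with maximum $O(\sqrt s)$ by Stirling's formula. Passing to logarithmic coordinates gives
\[
A:=\int p_*\le3+C\sqrt s\log(2G/\gamma_0).
\]

Let $p_1,\dots,p_k$ be the densities that the pooled minibatches would produce at this step. The prior is $q=(p_1+\dots+p_k+p_*)/(k+A)$. Given $S$ and the earlier entries, the $p_i$ are i.i.d., and their mean is the true density $\bar p$. With one more independent copy $p_{k+1}\le p_*$ and the convention $0/0=0$, symmetry gives, pointwise,
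\[
\E\frac{\bar p}{q}\le(k+A)\,\E\frac{p_{k+1}}{p_1+\dots+p_{k+1}}\le\frac{k+A}{k+1}.
\]
By Jensen's inequality, $\E\KL(\bar p\,\|\,q)\le A/k$. Thus $\mathcal{K}\le4ABT/n$, and Lemma~\ref{lem:pool} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mu}}

\begin{proof}
The quotient in~\eqref{eq:alg} differs from the directional derivative by at most $\mu L\|M_tu_t\|^2/2$, and $\E\|M_tu_t\|^4\le3s^2$. Compare the laws of $S$ and the full history, including directions, minibatches, and noisy scalars, for the smoothing parameters $\mu$ and $0$. By the chain rule for Gaussian shifts, their relative entropy is at most $3T\mu^2L^2s^2/(8\nu^2)$. Pinsker's inequality gives the claim.
\end{proof}

\section{Proofs of the Lower Bounds}

All runs start at the origin. We use the standard fact that $\R^{C\log M}$ contains $M$ unit vectors with pairwise inner products at most $1/2$.

\subsection{Proof of Proposition~\ref{prop:tight}}

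\begin{proof}
Let $z$ be uniform on the standard basis of $\R^d$. Take $\loss(\theta;z)=-\ip{z}{\theta}$ and $h(\theta;z)=\Phi(\ip{z}{\theta}/(\bar\alpha\sigma))$, where $\sigma^2=T/B$ and $\Phi$ is the normal distribution function. The training points and a fresh point are all distinct, except with probability $O(n^{-2})$. Condition on this event. By symmetry, $h$ has mean $1/2$ on the fresh point.

Use the unclipped $\beta_t$ of Section~\ref{app:reduce} and put $b_t=\beta_td/s$, so that $\E b_t=1$ and $\E b_t^2\le3$. Then $\theta_T=\bar\alpha\sum_tb_ty_tu_t$, where $y_t=B^{-1}\sum_{i\in\batch_t}\ip{z_i}{u_t}\sim\mathcal{N}(0,1/B)$. Given all $(b_t,y_t,\batch_t)$, the variable $\ip{z_1}{\theta_T}/\bar\alpha$ is Gaussian with mean $X$ and variance at most $Q$, where
\[
X=\sum_t\ind\{1\in\batch_t\}b_ty_t^2\ge0,\qquad Q=\sum_tb_t^2y_t^2.
\]
We have $\E X=T/n$, $\operatorname{Var}X\le9T/(nB)\le9(\E X)^2$, and $\E Q\le3\sigma^2$. By the Paley--Zygmund and Markov inequalities, with probability at least $1/80$ both $X\ge T/(2n)$ and $Q\le240\sigma^2$. Hence
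\[
\E h(\theta_T;z_1)\ge\E\,\Phi\big(X/\sqrt{\sigma^2+Q}\big)\ge\tfrac12+c\min\{1,\sqrt{BT}/n\}.
\]
The last term is at least $c/\sqrt n$, so it dominates the collision probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sgd}}

\begin{proof}
Let $z$ be uniform on $[2n]$. Choose unit vectors $v_A\in\R^{O(n)}$, one for each $A\subseteq[2n]$, with pairwise inner products at most $1/2$. Fix a smooth compactly supported $\chi$ equal to $1$ on $[-4,4]$. Fix a smooth nonincreasing $b$ equal to $1$ on $[0,1/100]$ and to $0$ on $[1/9,\infty)$. Put $T_0=\lceil2n\log n\rceil$ and $T=\lceil C_1n\log^2n\rceil$. For $\theta=(w,y)$ with $w\in\R^{2n}$, define
\begin{align*}
V(w)&=\sum_{a\in\mathbb{Z}_{\ge0}^{2n},\ \|a\|_1\ge T_0}b(\|Tw-a\|^2)\,v_{\operatorname{supp}a},\\
f(w,y;z)&=-\frac{w_z\chi(w_z)}{\alpha'T}+\chi(\|y\|^2)\Big(\frac{(\|y\|^2-1)^2}4-\frac{\ip{y}{V(w)}}{T^2}\Big)-\sum_{A\ni z}b(\|y-v_A\|^2).
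\end{align*}
The bumps in each sum have disjoint supports. So, if $\alpha'T\ge1$, the function $f$ and its first two derivatives are bounded by an absolute constant $C_2$. Let $\loss=(f+C_2)/(2C_2)$, $L=1$, and $\alpha'=\alpha/(2C_2)$. SGD on $\loss$ is then SGD on $f$ with step $\alpha'$. By choosing $C_1$, we can make $\alpha'T$ any large multiple of $\log n$.

The map $V$ is constant near each point $a/T$. Hence $Tw_t$ counts how often each value has been drawn, and $y_t=0$ for $t\le T_0$. With probability at least $1-1/n$, every example has been drawn by time $T_0$. From then on $V(w_t)=v_A$, where $A$ is the set of training values. The ray through $v_A$ misses all other bumps, so $y_t=\rho_tv_A$ with
\[
\rho_{t+1}=\rho_t+\alpha'\big(\rho_t(1-\rho_t^2)+T^{-2}-2(1-\rho_t)\,b'((1-\rho_t)^2)\big).
\]
The increment is at least $\alpha'(0.09\rho_t+T^{-2})$ on $[0,0.95]$, is negative on $[1.05,1.1]$, and is $O(\alpha')$ throughout. So $\rho_t$ reaches $0.95$ within $O(\log n/\alpha')\le T/2$ steps, and then stays in $[0.9,1.1]$.

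At time $T$, the last term of $f$ equals $-\ind\{z\in A\}$. Its population mean exceeds its training mean by at least $1/2$. The middle term does not depend on $z$. The first term only increases the gap, since $w_z$ has population mean $1/(2n)$ and training mean at least $1/n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

\begin{proof}
Let $z$ be uniform on $[2n]$. Put $K=\lfloor\sqrt s/100\rfloor$ and use $T=\lceil2n^2/K\rceil$ blocks. Let $A_1,\dots,A_T$ be consecutive cyclic intervals of length $K$ in $[2n]$. Every value lies in at least $n$ of them. Let $\gamma_j$ map $A_j$ bijectively onto $\{1+i/K:0\le i<K\}$ and vanish elsewhere. The loss is $-\sum_j\gamma_j(z)\theta^{(j)}_1$, where $\theta^{(j)}$ denotes block $j$.

If $z$ is drawn when block $j$ is visited, this block ends at $\alpha(\gamma_j(z)u_1-\nu\xi)u$ with $u\sim\mathcal{N}(0,I_s)$. Therefore
\[
\frac{\|\theta^{(j)}\|^2}{\alpha s\,\theta^{(j)}_1}=\Big(\gamma_j(z)-\frac{\nu\xi}{u_1}\Big)\frac{\|u\|^2}s.
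\]
Say that block $j$ \emph{names} $z'\in A_j$ if this statistic differs from $\gamma_j(z')$ by less than $1/(2K)$. Let $h(\theta;z')$ indicate that some block names $z'$.

If $z\in A_j$, the block names $z$ unless $|\|u\|^2/s-1|$ or $\nu|\xi/u_1|$ exceeds $1/(8K)$. This has probability at most $128K^2/s+8K\nu\le1/20$. If $z\notin A_j$, the block names something with probability at most $2\nu$. Consequently $\E R_S\ge1-e^{-0.95}>0.6$, and the expected number of incorrect names is at most $(n+1)/20+2\nu T\le n/8$. At most $nR_S$ distinct training values are named, so $\E R\le\frac12\E R_S+\frac1{16}$. The gap is at least $0.3-1/16>1/5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fewblocks}}

\begin{proof}
The construction reads single examples into two blocks and merges the resulting lists along a binary tree. Let $n=2^J$, and let $z$ be uniform on $[2n]$. Use one clock block, with first coordinate $\kappa$, and blocks $X_{j,0},X_{j,1}$ for $0\le j\le J$. Blocks of size $s=O(n\log n)$ contain unit vectors $v_w$ with pairwise inner products at most $1/2$, one for each list $w$ of at most $n$ values.

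\textbf{Schedule.} The procedure $\mathrm{Fill}(0,b)$ is one \emph{read} task with target $X_{0,b}$. For $j\ge1$, the procedure $\mathrm{Fill}(j,b)$ runs $\mathrm{Fill}(j-1,0)$, then $\mathrm{Fill}(j-1,1)$, then a \emph{copy} task with sources $X_{j-1,0},X_{j-1,1}$ and target $X_{j,b}$. Number the tasks of $\mathrm{Fill}(J,0)$ by $i=1,\dots,2n-1$. Assign them consecutive intervals of clock values, starting at $q=C\log n$. A task at level $j$ receives an interval of length $2^jq$. Let $\chi_i$ be the indicator of this interval, smoothed within distance $n^{-10}$ of its endpoints.

\textbf{Loss.} Put $\gamma=n^{20}$, $\epsilon_{-1}=1$, and $\epsilon_j=\epsilon_{j-1}^2e^{-n^3}$. Task $i$, at level $j$, has amplitude $A_i=\epsilon_j\gamma^{2ni}$ and a vector $D_i$ defined as follows.
\begin{itemize}
\item For a read, $D_i=\gamma^{\pi_i(z)}e_1$, where $\pi_i:[2n]\to\{0,\dots,2n-1\}$ is a bijection. To decode the target, divide its first coordinate by $A_i$, round the base-$\gamma$ logarithm, and apply $\pi_i^{-1}$. Return an arbitrary value if this is undefined.
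\item For a copy, start from $v_w$, where $w$ concatenates the lists decoded from the two sources. Obtain $D_i$ by mollifying this function of the sources at radius $\epsilon_{j-1}$. The target is decoded as the list of length $2^j$ whose vector has the largest inner product with it.
\end{itemize}
With $\theta^{[i]}$ the target of task $i$, and $\chi$ the cutoff from the proof of Proposition~\ref{prop:sgd}, set
\[
\loss(\theta;z)=-\kappa-\sum_iA_i\,\chi_i(\kappa)\,\chi(\|\theta^{[i]}\|^2)\,\ip{\theta^{[i]}}{D_i}.
\]
The first two derivatives of a level-$j$ summand are at most $n^{O(1)}\gamma^{4n^2}\epsilon_j/\epsilon_{j-1}^2\le e^{-n^3/2}$. This gives (C-1) and (C-2) with the stated constants. Let $h$ indicate membership in the list decoded from $X_{J,0}$, mollified at radius $\epsilon_J$. Since $\log(1/\epsilon_J)\le2n^4$, the bound on $\operatorname{Lip}(h)$ holds.

\textbf{Dynamics.} Outside the smoothing zones of the $\chi_i$, the clock advances by an independent $\chi_1^2$ variable in each cycle. Standard Gaussian and chi-squared bounds show that the following hold with probability $1-o(1)$:
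\begin{itemize}
\item The clock never lands in a smoothing zone.
\item During a level-$j$ task, every block is visited between $2^{j-1}q$ and $2^{j+1}q$ times. In particular, all tasks finish within $T=O(n\log^3n)$ steps.
\item Every sampled direction satisfies $n^{-6}\le u_1^2\le n$ and $\|u\|\le n$. In particular, the cutoffs $\chi$ remain equal to one.
\end{itemize}

We show by induction that every decoder is correct and is constant within distance $2\epsilon_j$ of the realized level-$j$ block. Consider a read, and let $z_*$ maximize $\pi_i$ among the examples drawn on visits to its target. The first coordinate of the target, divided by $A_i\gamma^{\pi_i(z_*)}$, lies in $[n^{-6},n^3]$. This range includes all older contributions. So the decoder returns $z_*$ with the required margin.

During a copy, $D_i=v_w$ in a neighborhood of the sources. The sources therefore have zero gradient and do not move. The target gains $A_i\sum\ip{v_w}{u}u$. Put $Q=\sum\ip{v_w}{u}^2$, which is at least $2^{j-2}q$ except with probability $e^{-cq}$. For $w'\ne w$, the inner product of this gain with $(v_w-v_{w'})/A_i$ is, given $Q$, Gaussian with mean at least $Q/2$ and variance at most $Q$. For large $C$, a union bound over all tasks and the $(2n)^{2^j}$ lists shows that these inner products all exceed $Q/4$ with probability $1-o(1)$. The older content of the target has norm at most $Tn^2A_i\gamma^{-2n}=o(A_i)$. So the decoder returns $w$ with the required margin.

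\textbf{Gap.} The final list consists of the $n$ values returned by the reads, and all of them are training values. Choose the $\pi_i$ independently and uniformly. A read with $Q'\le2q$ draws returns a given training value with probability at least $(1-(1-1/n)^{Q'})/Q'\ge1/(2n)$. The reads are independent given $S$, the block order, and the clock increments. Thus $\E R_S\ge1-e^{-1/2}-o(1)$, while $R\le R_S/2$ whenever decoding succeeds. The expected gap exceeds $1/6$, so it does for some fixed choice of the $\pi_i$.
\end{proof}

\end{document}
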